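# DISENTANGLEMENT FROM NONLINEAR TASK SPARSITY WITHOUT ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when minimizing average task sparsity recovers $d$ binary latent factors from nonlinear tasks that each use at most $k$ of them. The guarantee of Park et al. (2026) requires the tasks on each support to distinguish all input patterns and to share an *anchor*, a pattern that every one of them labels uniquely. We remove both requirements when the supports are roughly uniform and the tasks together determine the latent state. In their place we use one number, the *aperiodicity* $\gamma$, which equals $1$ for all counting, threshold and monotone tasks. We prove that the factors are identified whenever $\gamma\gtrsim(k+\log d)^2/d$, with no further condition on the task functions. A construction from error-correcting codes shows that this threshold is optimal up to a constant factor for $\log d\lesssim k\le\sqrt d$. Finally, we keep the other hypotheses of Park et al. and determine, for $d\ge2k$, exactly which task families identify the factors under every weighting: each task must have a level set of odd size.

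## 1 Introduction

A preference for simple explanations can reveal the true factors of variation only if no other code makes the same tasks look simpler. For *task sparsity*, simplicity is the number of coordinates that a task reads. Rival codes are easy to find for a single task. A majority vote reads all of its inputs, but it reads just one coordinate after a suitable invertible recoding. Any guarantee must therefore come from many tasks competing for one code.

When does this competition single out the true factors? Lachapelle et al. (2023) gave conditions for linear heads. Park et al. (2026, Theorem 3) gave the corresponding result for nonlinear heads on binary factors, assuming a common anchor on every support. As they note, this excludes even the family of all conjunctions of two literals. For yes/no tasks, their assumptions cannot hold at all when $k\ge2$. The anchor forces all tasks on a support to induce the same two-part partition, so they cannot distinguish all patterns.

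The difficulty in removing the anchor is that it makes each task incompressible on its own. Without it, a recoding may save coordinates on some tasks and spend them on others. This trade must be ruled out for all $(2^d)!$ recodings.

We handle it by charging the objective to learned coordinates rather than to tasks. Flipping one learned coordinate permutes the latent states, and its cost is the fraction of tasks that this permutation changes. Our key lemma shows that if a permutation preserves almost all tasks, then so do the translations $u\mapsto u\oplus a$ by its typical displacements $a$. It is therefore enough to make an assumption about translations.

This gives our main result, identification from arbitrary aperiodic tasks with supports of size up to order $\sqrt d$ (Theorem 2). A counterexample shows that its threshold has the right order (Theorem 1). We also characterize identification under arbitrary task weights, in a result that contains the theorem of Park et al. (Theorem 3).

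## 2 Related Works

**Disentanglement from Task Sparsity.** Lachapelle et al. (2023) identify continuous factors from sparse linear heads whose weights vary enough on each support. Fumero et al. (2023) add a feature-sharing principle. Zheng et al. (2026) study nonparametric recovery of the task-relevant variables as a group. The closest work is Park et al. (2026), whose model and objective we keep unchanged. We borrow their reduction to bijections and their idea of matching coordinates by Hall's theorem. Theorem 3 also extends their count of the anchor's preimage. Unlike their theorem, Theorem 2 allows every task to be compressible on its own.

**Discrete Latent Factors.** Zhang et al. (2025) identify Boolean factors by minimizing Fourier degree, assuming that degree-one tasks occur. Zhang et al. (2026, Corollary 1) disentangle discrete factors under the subset condition of Kivva et al. (2021). They require each measurement to be injective on its parents, in both the true and the competing model. Our tasks may return a single bit, and the competing heads are unrestricted.

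**Combinatorics of the Cube.** We use Pajor's (1985) shattering lemma, hypercontractivity (Bonami, 1970), the Erdős–Ko–Rado theorem (1961), and the greedy Gilbert–Varshamov construction of linear codes (Varshamov, 1957). The comparison of levels in Lemma A.2 is a simple case of an inequality of Bollobás & Thomason (1987). The new ingredients are the passage from permutations to translations (Lemma A.4) and the example showing its limit.

## 3 Preliminaries

**Problem setting (identification).** Let $\mathcal Z=\{0,1\}^d$ with $d\ge2$, and let the ground truth $\varphi^\star:\mathcal X\to\mathcal Z$ be surjective. Let $\mathcal D$ be a distribution over functions $f:\mathcal Z\to\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is finite. A *task* is a function of positive probability. Its *support* $S_f=\operatorname{vsupp}f$ is the set of $i$ such that $f(u\oplus e_i)\ne f(u)$ for some $u$.

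A representation $\varphi:\mathcal X\to\mathcal Z$ is *sufficient* if every task $f$ has a head $g$ with $g\circ\varphi=f\circ\varphi^\star$. Its objective is

$$\mathcal L(\varphi)=\mathbb E_{f\sim\mathcal D}\ \min_{g:\ g\circ\varphi=f\circ\varphi^\star}|\operatorname{vsupp}g|.$$

We call $\varphi$ *disentangled* if $\varphi_j=\varphi^\star_{\sigma(j)}\oplus b_j$ for a permutation $\sigma$ and bits $b_j$. We say that $\mathcal D$ *identifies the factors* if the sufficient representations minimizing $\mathcal L$ are exactly the disentangled ones.

**The known guarantee.** Park et al. (2026) prove identification under three conditions.

- **(P1)** All supports have size $k$, where $1\le k<d$, and every $k$-set occurs.
- **(P2)** For every $k$-set $S$, any two patterns in $\{0,1\}^S$ are distinguished by a task with support $S$.
- **(P3)** For every $k$-set $S$, some fixed pattern is alone in its level set under all tasks with support $S$.

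**Aperiodicity.** We identify a vector $a\in\mathcal Z$ with the set of its nonzero coordinates. It is a *period* of $f$ if $f(u\oplus a)=f(u)$ for all $u$. This holds trivially when $a$ misses $S_f$. When the supports cover $[d]$, define

$$\gamma=\min_{a\ne0}\ \Pr_{f\sim\mathcal D}\big[a\text{ is not a period of }f\ \big|\ S_f\cap a\neq\emptyset\big].$$

Two broad classes of tasks have only trivial periods, so any mixture of them has $\gamma=1$.

- *Odd tasks* have a level set of odd size in $\{0,1\}^{S_f}$. A nontrivial period would split every level set into pairs. Anchored tasks and conjunctions of literals are odd.
- *Unate tasks* are nondecreasing or nonincreasing in each coordinate. Once the coordinates outside $a$ are fixed, such a task attains its minimum and maximum at complementary assignments to $a$. If $a$ is a period, these values coincide, so $a$ misses $S_f$. Weighted counts, linear thresholds and monotone formulas are unate.

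## 4 Where Identification is Possible Without Anchors

We start with a lower bound on the aperiodicity that any general guarantee must demand (Section 4.1). We then prove a guarantee that matches it (Section 4.2). Last, we treat arbitrary task weights (Section 4.3). All proofs are in Section A.

### 4.1 Identification can fail once the anchor is dropped

**Theorem 1** (Impossibility below the Threshold)**.** *Let $100\log_2d\le k<d$. There is a task distribution with uniformly distributed supports that satisfies (P1) and (P2) and has*

$$\gamma\ge(1-d^{-3})\big(1-e^{-k^2/(8000d)}\big),$$

*but for which some sufficient representation has $\mathcal L(\varphi)<\mathcal L(\varphi^\star)$.*

For $k\le\sqrt d$, this example has $\gamma\gtrsim k^2/d$. When $k/\sqrt d\to\infty$, it has $\gamma\to1$, and yet the ground truth is not even a minimizer. The better code exploits a symmetry whose direction depends on the latent state.

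### 4.2 Aperiodic tasks identify the factors

**Assumption 1** (Separation)**.** *For all distinct $u,u'\in\mathcal Z$, some task has $f(u)\ne f(u')$.*

This follows from (P1) and (P2), and it is necessary when $d\ge3$. Exchanging two unseparated states leaves $\mathcal L$ unchanged. The exchange moves only two states, whereas a disentangled recoding other than the identity moves at least $2^{d-1}$.

**Assumption 2** (Balanced Supports)**.** *There are integers $k,\kappa\ge1$ and a random set $R\subseteq[d]$ with permutation-invariant law such that $k/\kappa\le|R|\le k$ and*

$$\kappa^{-1}\Pr[R=S]\le\Pr[S_f=S]\le\kappa\Pr[R=S]\qquad\text{for all }S\subseteq[d].$$

Uniform $k$-sets have $\kappa=1$. The assumption concerns only the supports. There may be a single task on each support, chosen adversarially.

**Theorem 2** (Identifiability without Anchors)**.** *Suppose Assumptions 1 and 2 hold and*

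$$\gamma\ \ge\ 2^{18}\kappa^8\,\frac{\big(k+\lceil2\log_2d\rceil\big)^2}{d}.\tag{1}$$

*Then $\mathcal D$ identifies the factors. Moreover, every sufficient $\varphi$ with*

$$\mathcal L(\varphi)<\mathcal L(\varphi^\star)+\frac{k}{2\kappa^2d}$$

*agrees with one disentangled representation on more than a $1-2^{-k}$ fraction of the latent states.*

Together, Theorems 1 and 2 show that the aperiodicity needed for a worst-case guarantee is $\Theta(k^2/d)$, for uniform supports and $100\log_2d\le k\le\sqrt d$. For any fixed lower bound on $\gamma$ in $(0,1)$, the largest admissible support size is $\Theta(\sqrt d)$. The order $k/d$ of the gap is also optimal, since replacing $u_1$ by $u_1\oplus u_2$ raises $\mathcal L$ by at most $\kappa k/d$.

Theorem 2 covers, for example, the family with the single task $\sum_{i\in S}u_i$ on each $k$-set, which violates (P2) for $k\ge2$. It also covers all majorities of $k$ literals for odd $k\ge3$. These have no anchor, and each can be compressed to one coordinate.

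For bounded $k$, only one translation has to be examined.

**Corollary 1** (Bounded Support Size)**.** *Suppose Assumption 1 holds and the supports are uniform $k$-sets. Let $\beta$ be the probability that a task is not invariant under complementing all its inputs. For every $k$ and $\beta_0>0$ there is a $d_0$ such that $\mathcal D$ identifies the factors whenever $d\ge d_0$ and $\beta\ge\beta_0$. If $\beta\le k/d$, then $\mathcal D$ does not identify the factors.*

**Scope of Theorem 2.** As in Park et al. (2026), the result concerns exact prediction, the population objective and a code of the true dimension. The constant in (1) is not optimized, so the theorem is informative only for large $d$. The next result also applies in small dimensions.

### 4.3 Odd tasks identify the factors under every weighting

A *reweighting* of $\mathcal D$ is any distribution with the same set of tasks.

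**Theorem 3** (Identifiability under Arbitrary Weights)**.** *Suppose (P1) and (P2) hold.*

- *(a) Let $d\ge2k$. Every reweighting of $\mathcal D$ identifies the factors if and only if every task is odd.*
- *(b) Let $k<d$ be arbitrary. Suppose each $k$-set $S$ has a set $A_S\subseteq\{0,1\}^S$ of odd size that is a union of level sets of every task with support $S$. Then $\mathcal D$ identifies the factors.*

The theorem of Park et al. is the case $|A_S|=1$ of (b). Part (a) gives the exact replacement for their anchor. It also shows that a theorem for general tasks must restrict the weights, as Theorem 2 does.

The bound $d\ge2k$ cannot be lowered for $k=2$. In $\{0,1\}^3$, take the indicators of the nine edges on the paths

$$000,100,110,111;\qquad 000,010,011,111;\qquad 000,001,101,111.$$

These tasks are odd. There are three edges in each direction, so (P1) and (P2) hold. Exchanging the first two paths permutes the tasks and preserves $\mathcal L=2$. This recoding is entangled, because it fixes $000$ and swaps $100$ with $010$ but does not fix $110$.

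## 5 Closing Remarks

Task sparsity identifies binary factors without anchors and without variation among the tasks on a support. For balanced supports, it suffices that the tasks separate states and that their aperiodicity exceeds order $(k+\log d)^2/d$.

Three questions remain open. First, we do not know whether the $\log d$ term is needed for small $k$. Second, Theorem 1 gives $\gamma$ close to $1$ but not equal to it, so classes such as unate tasks may allow supports larger than $\sqrt d$. Finally, guarantees from finitely many noisy labels will need further assumptions, because a relevant factor can affect an exponentially small fraction of a task's inputs.

## REFERENCES

B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7:35–38, 1987.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

P. Erdős, C. Ko, and R. Rado. Intersection theorems for systems of finite sets. *Quarterly Journal of Mathematics*, 12:313–320, 1961.

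M. Fumero, F. Wenzel, L. Zancato, A. Achille, E. Rodolà, S. Soatto, B. Schölkopf, and F. Locatello. Leveraging sparse and shared feature activations for disentangled representation learning. In *NeurIPS*, 2023.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. In *NeurIPS*, 2021.

S. Lachapelle, T. Deleu, D. Mahajan, I. Mitliagkas, Y. Bengio, S. Lacoste-Julien, and Q. Bertrand. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. In *ICML*, 2023.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

K. Park, K. Frans, and P. Abbeel. Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117:739–741, 1957.

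T. Zhang, G. Chen, and F. Chen. When do neural networks learn world models? In *ICML*, 2025.

W. Zhang, Y. Wang, and Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.

Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, and K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026.

# A PROOFS

Densities and norms refer to the uniform measure, and entropy is in bits. A set $A\subseteq\{0,1\}^N$ *shatters* $S\subseteq N$ if $\{x_S:x\in A\}=\{0,1\}^S$. Besides Hall's marriage theorem, we use the following results.

- **Pajor.** Every $A\subseteq\{0,1\}^N$ shatters at least $|A|$ subsets of $N$.
- **Hypercontractivity** (see O'Donnell, 2014, Chapter 9). For $w:\mathcal Z\to\mathbb R$ and $p\in[0,1]$, the Fourier coefficients satisfy $\sum_Tp^{|T|}\hat w(T)^2\le\|w\|_{1+p}^2$.
- **Erdős–Ko–Rado.** If $d\ge2k$, a pairwise intersecting family of $k$-subsets of $[d]$ has at most $\binom{d-1}{k-1}$ members.
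- **Hoeffding.** $\Pr[\mathrm{Bin}(n,1/2)<n/4]\le e^{-n/8}$.

**Definition A.1** (Cost)**.** *The cost of a permutation $\tau$ of $\mathcal Z$ is $c(\tau)=\Pr_{f\sim\mathcal D}[f\circ\tau\ne f]$. For $a\in\mathcal Z$, we write $c(a)$ for the cost of $u\mapsto u\oplus a$.*

The first assertion of the next lemma is due to Park et al. (2026).

**Lemma A.1** (The objective is a sum of costs)**.** *Under Assumption 1, the sufficient representations are exactly the maps $\varphi=h\circ\varphi^\star$ with $h$ a bijection of $\mathcal Z$. Put $\tau_j(u)=h^{-1}(h(u)\oplus e_j)$. Each $\tau_j$ is an involution without fixed points, and*

$$j\in\operatorname{vsupp}(f\circ h^{-1})\iff f\circ\tau_j\ne f,\qquad\mathcal L(\varphi)=\sum_{j=1}^dc(\tau_j).$$

*Proof.* If $\varphi$ is sufficient and $\varphi(x)=\varphi(x')$, then all tasks agree at $\varphi^\star(x)$ and $\varphi^\star(x')$, so these states are equal. Hence $\varphi^\star$ factors through a surjection $\varphi(\mathcal X)\to\mathcal Z$, which is a bijection of $\mathcal Z$ by counting. Conversely, for any bijection $h$, the task $f$ has the unique head $f\circ h^{-1}$. The remaining claims follow from the definition of $\tau_j$. □

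## A.1 Proof of Theorem 1

The hypothesis forces $k>600$. Put $r=\lfloor k/100\rfloor\ge k/200$ and $t=\lceil1.6r\rceil\le k/50$. Then $3^r<2^t\le e^{0.014k}$. Fix $P\subset[d]$ of size $r$ and a coordinate $o\notin P$.

**(A linear code.)** There is a $t$-dimensional subspace $V\subseteq\mathbb F_2^{P\times\{0,1\}}$ whose nonzero vectors have weight above $r/20$. Indeed, a Hamming ball of that radius has at most $2^{2rH_2(1/40)}\le2^{0.34r}$ points, where $H_2$ is binary entropy. The balls around a subspace of dimension below $1.6r$ therefore miss some vector, which can be adjoined. For $v\ne0$, the set

$$N(v)=\{j\in P:(v_{j,0},v_{j,1})\ne(0,0)\}$$

has more than $r/40\ge k/8000$ elements. We put $N(0)=\emptyset$.

For $T\subseteq P$ and $y\in\{0,1\}^T$, let

$$V(y)=\{v\in V:v_{j,y_j}=0\text{ for all }j\in T\}.$$

At most $3^r<2^t$ linear functionals on $V$ have the form $v\mapsto\sum_{j\in T}v_{j,y_j}$ for some $T$ and $y$. Choose a functional $\ell$ not of this form. Every functional vanishing on some $V(y)$ has this form. So for each $y\in\{0,1\}^P$ there is a $\lambda(y)\in V(y)$ with $\ell(\lambda(y))=1$.

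Next choose a linear map $G:V\to\mathbb F_2^d$ with

$$(Gv)_P=0,\qquad(Gv)_o=\ell(v),\qquad|Gv|\ge d/8\quad\text{for all }v\ne0.$$

To see that it exists, take independent uniform functionals for the other $d-r-1\ge d/2$ coordinates. By Hoeffding's bound, this fails with probability at most $2^te^{-d/16}<1$.

**(The tasks.)** Call a $k$-set $S$ *regular* if $|S\cap Gv|\ge2$ for all $v\ne0$. A uniform $k$-set is irregular with probability at most

$$2^tk(7/8)^{k-1}\le2ke^{-0.11k}\le d^{-4}.$$

For regular $S$, let $f_S(u)$ be the coset

$$f_S(u)=\{(u\oplus Gv)_S:v\in V(u_{S\cap P})\},$$

with distinct cosets encoded by distinct numbers. This coset determines $u_{S\cap P}$. It also changes when any $i\in S\setminus P$ is flipped, because no $(Gv)_S$ has weight one. Thus $f_S$ has support $S$.

To sample from $\mathcal D$, draw a uniform $k$-set $S$. If $S$ is regular, output $f_S$ with probability $1-d^{-4}$. In all other cases output the injective task $u\mapsto u_S$. Then (P1) and (P2) hold, and the second case has total probability at most $2d^{-4}$.

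**(Aperiodicity.)** Fix $a\ne0$. If $a$ is a period of the sampled task, then

$$a_S=(Gv)_S\quad\text{and}\quad N(v)\cap S=\emptyset\qquad\text{for some }v\in V.\tag{2}$$

For the injective task, take $v=0$. For $f_S$, periodicity gives $a_{S\cap P}=0$ and $a_S\in(GV(y))_S$ for every $y\in\{0,1\}^{S\cap P}$. Regularity makes $v\mapsto(Gv)_S$ injective. Hence one $v$ lies in all these $V(y)$, which gives (2).

Let $v_0$ minimize $|a\oplus Gv_0|$. Every other $v$ has $|a\oplus Gv|\ge d/16$. So (2) holds for some $v\ne v_0$ with probability at most $2^te^{-k/16}\le d^{-4}$.

Let $\pi_a$ be the probability that $S$ meets $(a\oplus Gv_0)\cup N(v_0)$. This set is nonempty, so $\pi_a\ge1/d$ and

$$c(a)\ge\pi_a-d^{-4}\ge(1-d^{-3})\pi_a.$$

If $v_0=0$, then $\pi_a=\Pr[S\cap a\ne\emptyset]$. Otherwise $\pi_a\ge1-e^{-k|N(v_0)|/d}\ge1-e^{-k^2/(8000d)}$. Both cases give the claimed bound on $\gamma$.

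**(A sparser representation.)** Define

$$h(u)=u\oplus u_o\big(G\lambda(u_P)\oplus e_o\big).$$

This map preserves $u_P$ and $u_o$, so it is its own inverse. Adding $G\lambda(u_P)$ to $u$ leaves every $f_S$ unchanged, since $\lambda(u_P)\in V(u_{S\cap P})$. Therefore

$$f_S(h^{-1}(z))=f_S(z\oplus z_oe_o),$$

which depends only on $z_{S\setminus\{o\}}$. The other tasks use at most $d$ coordinates each. It follows that

$$\mathcal L(h\circ\varphi^\star)\le k-k/d+2d^{-3}<k=\mathcal L(\varphi^\star).\qquad\square$$

## A.2 Proof of Theorem 2

Throughout this section, the hypotheses of Theorem 2 hold and

$$\Lambda=k+\lceil2\log_2d\rceil\ge3,\qquad\varepsilon=\Lambda^2/d\le2^{-18}\kappa^{-8}\gamma.$$

Define $\tilde{\mathcal D}$ by drawing $R$ and then drawing $f\sim\mathcal D$ conditioned on $S_f=R$. The probabilities of any event under $\mathcal D$ and $\tilde{\mathcal D}$ are within a factor $\kappa$ of each other. Write $\tilde c$ for cost under $\tilde{\mathcal D}$, and put

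$$q=\Pr[i\in R]\in\Big[\frac{k}{\kappa d},\frac kd\Big],\qquad p_i=\Pr_{\mathcal D}[i\in S_f]\in\Big[\frac q\kappa,\kappa q\Big].$$

### A.2.1 Random projections of large sets

A task may be sensitive to a coordinate at only one pattern of its other inputs. We therefore need sets that realize *every* pattern on a typical support.

**Lemma A.2** (Large sets shatter many small sets)**.** *Let $A\subseteq\{0,1\}^n$ have density $\alpha$, where $n\ge8k$. For $0\le s\le k$, the probability $\rho_s$ that $A$ shatters a uniform $s$-set satisfies $\alpha\le\rho_s^2+e^{-n/8}$. In particular,*

$$\rho_s\ge\sqrt\alpha-e^{-n/16}\qquad\text{and}\qquad\rho_s\ge\alpha-e^{-n/8}.$$

*Proof.* Define $\rho_t$ in the same way for all $t\le n$. Subsets of shattered sets are shattered, so $\rho_t$ is nonincreasing. By Pajor's lemma, a uniform subset of $[n]$ is shattered with probability at least $\alpha$. With $t=\lceil n/4\rceil$, Hoeffding's bound gives $\alpha\le\rho_t+e^{-n/8}$.

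Since $t\ge2s$, we can generate a uniform $t$-set by randomly enlarging the union of two independent uniform $s$-sets. If it is shattered, so are both $s$-sets. Hence $\rho_t\le\rho_s^2$. □

**Lemma A.3** (Projections are nearly uniform)**.** *Let $u$ be uniform on a set $E\subseteq\mathcal Z$ of density at least $2^{-\Lambda}$, and let $w_J$ be the density of $u_J$. Suppose a random set $J$ satisfies $\Pr[T\subseteq J]\le p^{|T|}$ for all $T$, where $2p\Lambda\le1$. Then $\mathbb E_J\|w_J\|_2^2\le1+2p\Lambda$.*

*Proof.* Let $\alpha$ be the density of $E$ and $w=\mathbf 1_E/\alpha$. Parseval's identity gives $\|w_J\|_2^2=\sum_{T\subseteq J}\hat w(T)^2$. By hypercontractivity,

$$\mathbb E_J\|w_J\|_2^2\le\|w\|_{1+p}^2=\alpha^{-2p/(1+p)}\le2^{2p\Lambda}\le1+2p\Lambda.\qquad\square$$

### A.2.2 From permutations to translations

**Lemma A.4** (Cheap permutations have cheap displacements)**.** *Let $\tau$ be a permutation of $\mathcal Z$. Let $u$ be uniform on a set $E=\tau(E)$ of density at least $2^{-\Lambda}$, and put $\Delta=u\oplus\tau(u)$. Then*

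$$\mathbb E_u\,\tilde c(\Delta)\le118\,\varepsilon+28\Lambda\,\tilde c(\tau).$$

*Proof.* Put $v=\tau(u)$, which is also uniform on $E$, and $m=8\Lambda+1\le9\Lambda$. Independently of $u$, draw $f\sim\tilde{\mathcal D}$, a uniform $m$-set $J\supseteq S_f$, and a uniform $i\in S_f$. Permutation invariance has three consequences:

- $J$ is a uniform $m$-set and $i$ is uniform in $J$.
- Given $J$ and $|S_f|$, the set $S_f$ is a uniform subset of $J$ of that size.
- Given also $i$, the set $S_f\setminus i$ is a uniform subset of $J\setminus i$ of its size.

**(Few edges are collapsed.)** For fixed $J$, let $\sim$ be the equivalence relation on $\{0,1\}^J$ generated by $x_J\sim\tau(x)_J$ for $x\in\mathcal Z$. A $\tau$-invariant task with support in $J$ is constant on its classes. Let

$$A_{J,i}=\{y\in\{0,1\}^J:y\sim y\oplus e_i\},$$

and let $\alpha_{J,i}$ be its density. Membership does not depend on $y_i$, so we may also view $A_{J,i}$ as a subset of $\{0,1\}^{J\setminus i}$ with the same density.

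If $A_{J,i}$ shatters $S_f\setminus i$, it contains a point at which $f$ is sensitive to $i$, and so $f\circ\tau\ne f$. Lemma A.2 with $n=8\Lambda$ gives

$$\mathbb E\sqrt{\alpha_{J,i}}\le\tilde c(\tau)+e^{-\Lambda/2}\le\tilde c(\tau)+1/d.\tag{3}$$

**(The displacement says little about the position.)** For fixed $J$ and $i\in J$, write $W_{J,i}=(u_{J\setminus i},v_{J\setminus i})$. The pair $(W_{J,i},\Delta_i)$ carries the same information as $(u_{J\setminus i},\Delta_J)$. By the chain rule,

$$H(u_J\mid\Delta_J)\ge\sum_{i\in J}H(u_i\mid W_{J,i},\Delta_i)\ge\sum_{i\in J}\big[H(u_i\mid W_{J,i})-H(\Delta_i\mid W_{J,i})\big].\tag{4}$$

To bound the first term, fix a set $K$ of size $m-1=8\Lambda$. Subadditivity gives

$$\sum_{i\notin K}H(u_i\mid u_K,v_K)\ge H(u\mid u_K,v_K)\ge d-\Lambda-2|K|.$$

Hence $\sum_{i\notin K}[1-H(u_i\mid u_K,v_K)]\le9\Lambda$. Averaging over $K$ yields

$$\mathbb E_J\sum_{i\in J}\big[1-H(u_i\mid W_{J,i})\big]\le\frac{9\Lambda m}{d-8\Lambda}\le90\varepsilon.\tag{5}$$

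For the second term, call a value of $W_{J,i}$ *ambiguous* if it is compatible with both values of $\Delta_i$. Then $H(\Delta_i\mid W_{J,i})$ is at most the probability of ambiguity.

Suppose $u$ gives an ambiguous value. Choose $u'\in E$ with the same value and the opposite $\Delta_i$, and put $v'=\tau(u')$. Exactly one of $u_i=u'_i$ and $v_i=v'_i$ holds. In the first case,

$$v_J\sim u_J=u'_J\sim v'_J=v_J\oplus e_i,$$

so $v_J\in A_{J,i}$. In the second case, $u_J\in A_{J,i}$ in the same way. Both $u_J$ and $v_J$ have density $w_J$, so Cauchy–Schwarz gives

$$H(\Delta_i\mid W_{J,i})\le2\|w_J\|_2\sqrt{\alpha_{J,i}}.\tag{6}$$

Call $J$ *flat* if $\|w_J\|_2^2\le2$. We always have $\|w_J\|_2^2\ge1$. Lemma A.3 with $p=m/d$ and Markov's inequality show that $J$ fails to be flat with probability at most $18\varepsilon$. Combining (3)–(6),

$$\mathbb E_J\Big[\mathbf 1_{J\text{ flat}}\big(m-H(u_J\mid\Delta_J)\big)\Big]\le90\varepsilon+27\Lambda\big(\tilde c(\tau)+1/d\big)\le99\varepsilon+27\Lambda\tilde c(\tau).\tag{7}$$

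**(One displacement occurs at every pattern.)** For $\delta\in\{0,1\}^J$, let

$$B_{J,\delta}=\{x_J:x\in E,\ (x\oplus\tau(x))_J=\delta\},$$

with density $b_{J,\delta}$. For each $\delta$ that occurs,

$$1-b_{J,\delta}\le-\log_2b_{J,\delta}\le m-H(u_J\mid\Delta_J=\delta).$$

Using (7) for flat $J$ and the bound $1$ otherwise, we get $\mathbb E[1-b_{J,\Delta_J}]\le117\varepsilon+27\Lambda\tilde c(\tau)$. Since $e^{-m/8}\le\varepsilon$, Lemma A.2 shows that $B_{J,\Delta_J}$ fails to shatter $S_f$ with probability at most $118\varepsilon+27\Lambda\tilde c(\tau)$.

Suppose it does shatter $S=S_f$, and $f\circ\tau=f$. For every pattern $y\in\{0,1\}^S$ there is an $x$ with $x_S=y$ and $\tau(x)_S=y\oplus\Delta_S$. Thus $f$ takes the same value at $y$ and $y\oplus\Delta_S$, and $\Delta$ is a period of $f$. Adding the probability $\tilde c(\tau)$ that $f\circ\tau\ne f$ proves the lemma. □

The next lemma shows that a cheap involution which moves a coordinate, even rarely, pays for almost all tasks that use it.

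**Lemma A.5** (Moved coordinates are paid for)**.** *Let $\tau$ be an involution with $c(\tau)\le2\kappa q$. If $E=\{u:\tau(u)_i\ne u_i\}$ has density at least $2^{-\Lambda}$, then*

$$\Pr_{\mathcal D}[i\in S_f,\ f\circ\tau=f]\le\frac q{8\kappa}.$$

*Proof.* Since $\tau$ is an involution, $\tau(E)=E$. Let $u$ and $\Delta$ be as in Lemma A.4, independent of the random sets below. We have $\tilde c(\tau)\le2\kappa^2k/d$, so that lemma gives $\mathbb E\,\tilde c(\Delta)\le174\kappa^2\varepsilon$. By the definition of $\gamma$, every $a\ne0$ satisfies

$$\Pr[R\cap a\ne\emptyset]\le\kappa\,c(a)/\gamma\le\kappa^2\tilde c(a)/\gamma.$$

Hence $\Pr[R\cap\Delta\ne\emptyset]\le174\kappa^4\varepsilon/\gamma$.

Put $n=64\kappa k<d$. A uniform $n$-subset of $[d]$ splits at random into $64\kappa^2$ uniformly distributed blocks, each of size at most $\lceil k/\kappa\rceil\le|R|$. It therefore meets $\Delta$ with probability at most

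$$\pi:=11136\,\kappa^6\varepsilon/\gamma<1.$$

The same bound holds for a uniform $n$-subset $K$ of $[d]\setminus i$, because the excluded sets all meet $\Delta$ at $i$.

Let $C_K=\{x_K:x\in E,\ \tau(x)_K=x_K\}$, with density $\zeta_K$. If $K$ misses $\Delta$, then $u_K\in C_K$. Cauchy–Schwarz and Lemma A.3 with $p=n/(d-1)$ give

$$(1-\pi)^2\le\mathbb E\|w_K\|_2^2\cdot\mathbb E\zeta_K\le(1+256\kappa\varepsilon)\,\mathbb E\zeta_K.$$

Therefore

$$1-\mathbb E\zeta_K\le2\pi+256\kappa\varepsilon\le22528\,\kappa^6\varepsilon/\gamma\le\frac3{32\kappa^2}.$$

Now draw $f\sim\tilde{\mathcal D}$ conditioned on $i\in S_f$, and generate $K$ as a uniform $n$-subset of $[d]\setminus i$ containing $S_f\setminus i$. By Lemma A.2, $C_K$ shatters $S_f\setminus i$ except with probability at most

$$\frac3{32\kappa^2}+e^{-8\kappa k}\le\frac1{8\kappa^2}.$$

When it does, there is an $x\in E$ at which $f$ is sensitive to $i$ and $\tau$ changes no other coordinate of $S_f$. Then $f(\tau(x))\ne f(x)$. Thus $\Pr_{\tilde{\mathcal D}}[i\in S_f,\ f\circ\tau=f]\le q/(8\kappa^2)$, and passing to $\mathcal D$ costs a factor $\kappa$. □

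### A.2.3 Completing the proof

Let $\varphi=h\circ\varphi^\star$ be sufficient, with involutions $\tau_j$ as in Lemma A.1. From now on $u$ is uniform on $\mathcal Z$. Define

$$I_j=\big\{i:\Pr_u[\tau_j(u)_i\ne u_i]\ge2^{-\Lambda}\big\},$$

and recall that $2^{-\Lambda}\le2^{-k}/d^2$.

**(Learned coordinates can be matched to factors.)** Suppose some $B\subseteq[d]$ has a union $N=\bigcup_{j\in B}I_j$ with $|N|<|B|$. Let $a$ be a uniform subset of $B$, and put $u'=h^{-1}(h(u)\oplus a)$.

We reach $u'$ by applying $\tau_j$ for $j\in a$ in turn. For fixed $a$, every intermediate point is uniform. So $u'$ differs from $u$ outside $N$ with probability at most $\frac{|B|}2\,d\,2^{-\Lambda}\le\frac14$.

However, for fixed $u$, the $2^{|B|}$ values of $u'$ are distinct, and at most $2^{|N|}$ of them agree with $u$ outside $N$. The probability is thus at least $\frac12$, a contradiction. Hall's theorem now gives a permutation $\sigma$ with $\sigma(j)\in I_j$. After permuting the learned coordinates, we may assume $j\in I_j$ for all $j$.

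**(The ground truth is optimal.)** Call $j$ *aligned* if $I_j=\{j\}$. Since $\tau_j$ has no fixed points, an aligned $j$ satisfies

$$\Pr_u[\tau_j(u)\ne u\oplus e_j]<d\,2^{-\Lambda}\le2^{-k}/d.\tag{8}$$

A task with $j\in S_f$ is sensitive to $j$ on a set of density at least $2^{-k}$, so (8) implies $f\circ\tau_j\ne f$. Hence $c(\tau_j)\ge p_j$. Equality holds only if every task with $j\notin S_f$ is $\tau_j$-invariant.

If $j$ is not aligned, we claim that $c(\tau_j)\ge p_j+q/(2\kappa)$. This is clear when $c(\tau_j)>2\kappa q$. Otherwise choose $i\in I_j\setminus\{j\}$. We have

$$\Pr_{\mathcal D}[i,j\in S_f]\le\kappa q\,\frac{k-1}{d-1}\le\frac q{4\kappa}.$$

Applying Lemma A.5 to both coordinates gives

$$c(\tau_j)\ge p_j+p_i-\frac q{4\kappa}-2\cdot\frac q{8\kappa}\ge p_j+\frac q{2\kappa}.$$

Since $\mathcal L(\varphi^\star)=\sum_jp_j$ and $q\ge k/(\kappa d)$, we conclude that

$$\mathcal L(\varphi)\ge\mathcal L(\varphi^\star)+\frac k{2\kappa^2d}\cdot\#\{j:j\text{ is not aligned}\}.\tag{9}$$

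**(Near-minimizers are nearly disentangled.)** Suppose $\mathcal L(\varphi)<\mathcal L(\varphi^\star)+k/(2\kappa^2d)$. By (9), every $j$ is aligned. Put $\psi(u)=h(u)\oplus u$. Whenever $\tau_j(u)=u\oplus e_j$, we have $\psi(u\oplus e_j)=\psi(u)$.

Take independent uniform $u,u'$, and replace the coordinates of $u$ by those of $u'$ one at a time. Each intermediate point is uniform, so (8) gives $\Pr[\psi(u)\ne\psi(u')]<2^{-k}$. Hence some $b\in\mathcal Z$ satisfies

$$\Pr_u[h(u)\ne u\oplus b]<2^{-k}.\tag{10}$$

This is the second assertion of the theorem.

**(Minimizers are disentangled.)** Suppose $\mathcal L(\varphi)=\mathcal L(\varphi^\star)$. Then $c(\tau_j)=p_j$ for all $j$, so every head $g=f\circ h^{-1}$ has support $S_f$.

The functions $f(u)$ and $g(u\oplus b)$ both depend only on $u_{S_f}$. If they differed anywhere, they would differ on a set of density at least $2^{-k}$. By (10), they are therefore equal. Consequently,

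$$f(h(u)\oplus b)=g(h(u))=f(u)$$

for every task $f$ and every $u$. Assumption 1 gives $h(u)=u\oplus b$ everywhere.

Conversely, disentangled representations preserve support sizes, so they all attain the minimum. □

## A.3 Proof of Corollary 1

Suppose $\beta>0$ and $d\ge4k^2/\beta$. Fix $a\ne0$ and put $t=d-|a|$.

If $t\le\beta d/(2k)$, then $S_f\subseteq a$ except with probability at most $\beta/2$. Hence $c(a)\ge\beta/2$.

Otherwise $t-k\ge\beta d/(4k)$. A task whose support meets $a$ exactly once cannot have period $a$, so

$$c(a)\ge\frac{k|a|}d\cdot\frac{\binom t{k-1}}{\binom{d-1}{k-1}}\ge\Pr[S_f\cap a\ne\emptyset]\Big(\frac\beta{4k}\Big)^{k-1}.$$

Thus $\gamma\ge(\beta/4k)^k$. For fixed $k$ and $\beta\ge\beta_0$, condition (1) holds for all large $d$.

For the last assertion, take $h(u)=(u_1,u_2\oplus u_1,\dots,u_d\oplus u_1)$. Then $\tau_1$ complements all coordinates, and $\tau_j$ flips only coordinate $j$ for $j\ge2$. This entangled representation has objective $\beta+(d-1)k/d$, which is at most $k$ when $\beta\le k/d$. □

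## A.4 Proof of Theorem 3

Conditions (P1) and (P2) imply Assumption 1, so Lemma A.1 applies.

**(Oddness is necessary.)** Suppose all level sets of a task $f$ have even size in $\{0,1\}^{S_f}$. Pair the patterns within each level set, and map the pairs bijectively to the edges of $\{0,1\}^{S_f}$ in one direction. Leave the other coordinates unchanged. Under this recoding, $f$ uses at most $k-1$ coordinates. Giving $f$ weight $1-1/(2d)$ makes the objective at most $k-\frac12$, so $\varphi^\star$ is not a minimizer.

**(Odd tasks cannot be compressed.)** Now assume every task is odd, which also follows from the hypothesis of (b). Fix a bijection $h$ and write $J_f=\operatorname{vsupp}(f\circ h^{-1})$. A set determined by $s$ coordinates has density divisible by $2^{-s}$, and $h$ preserves density. This gives the following fact.

> $(\ast)$ If the density of $A\subseteq\mathcal Z$ is an odd multiple of $2^{-s}$, then the indicator of $h(A)$ depends on at least $s$ coordinates.

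Applying $(\ast)$ to an odd level set gives $|J_f|\ge k$. So, under any weighting, the disentangled representations are minimizers, and every minimizer has $|J_f|=k$ for all tasks. Fix such a minimizer.

**($J_f$ depends only on $S_f$.)** In case (b), let $A=\{u:u_S\in A_S\}$. For every task $f$ with support $S$, the set $J_f$ contains the support of $\mathbf 1_{h(A)}$. That support has size at least $k$ by $(\ast)$, so it equals $J_f$.

In case (a), let $f$ and $f'$ have disjoint supports. The intersection of an odd level set of each has density an odd multiple of $2^{-2k}$. By $(\ast)$, $|J_f\cup J_{f'}|\ge2k$, so $J_f$ and $J_{f'}$ are disjoint.

Choose one task $f_S$ on each $k$-set $S$. For every $j$, the family $\mathcal F_j=\{S:j\in J_{f_S}\}$ is then pairwise intersecting. Also,

$$\sum_j|\mathcal F_j|=k\binom dk=d\binom{d-1}{k-1}.$$

By Erdős–Ko–Rado, every $\mathcal F_j$ has exactly $\binom{d-1}{k-1}$ members, whichever tasks were chosen. Replacing a single $f_S$ by another task on $S$ therefore cannot change whether $j\in J_{f_S}$.

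In both cases we may write $J_f=J_S$ for $S=S_f$.

**(Each learned coordinate is one factor.)** Let $M_j\ne\emptyset$ be the set of coordinates that $\tau_j$ changes at some state. If $S$ meets $M_j$, then (P2) supplies a task on $S$ that is not $\tau_j$-invariant, so $j\in J_S$. Hence

$$d\binom{d-1}{k-1}=\sum_S|J_S|\ge\sum_j\#\{S:S\cap M_j\ne\emptyset\}.$$

Each term on the right is at least $\binom{d-1}{k-1}$. Since $k<d$, it is strictly larger when $|M_j|\ge2$. So $M_j=\{\sigma(j)\}$ for some $\sigma(j)$, and $\tau_j(u)=u\oplus e_{\sigma(j)}$ because $\tau_j$ has no fixed points.

The $\tau_j$ are distinct, so $\sigma$ is a permutation. Finally, $h(u\oplus e_{\sigma(j)})=h(u)\oplus e_j$ for all $u$ and $j$, which gives $h(u)_j=u_{\sigma(j)}\oplus h(0)_j$. □
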